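# Steady-State Droop Laws of Virtual Oscillators Beyond the Quasi-Harmonic Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inverter that emulates a Van der Pol oscillator is known to obey droop laws when the oscillator is weakly nonlinear, and hence slow to settle. This paper asks which of these laws survive at arbitrary speed, and answers the question without averaging for one inverter in periodic steady state. First, for every continuously differentiable nonlinearity, a hyperbolic cycle is stable if and only if its RMS voltage falls under a small additional monotone resistive load. The same holds for the mean of any strictly convex differentiable function of the voltage. Second, for a class of odd nonlinearities that includes the cubic, and for every parallel RLC load that permits oscillation, the frequency rises with resistive and inductive load and falls with capacitive load. In particular, the period of the Van der Pol limit cycle is strictly increasing in the damping parameter. Unlike the voltage law, the frequency laws are not universal: two of them reverse for a saturating nonlinearity.

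## I. Introduction

Inverters in an islanded microgrid communicate their loading through the voltage they produce. In resistive networks, *droop control* lowers the voltage in response to active load and raises the frequency in response to inductive load. *Virtual oscillator control* (VOC) prescribes no such rule. The inverter emulates an $LC$ circuit with a nonlinear resistor, and its response to load is whatever that circuit dictates.

Sinha, Dörfler, Johnson, and Dhople [1] showed that the droop laws emerge from a Van der Pol oscillator after averaging, as $\varepsilon=\sqrt{L/C}\searrow0$. They also observed that the settling time grows like $1/\varepsilon$, so their correspondence concerns an oscillator that has been slowed down on purpose. This leaves a question: *is slowness needed for droop, or only for its derivation?* Away from the limit the voltage is not sinusoidal, and the cycle has no known closed form.

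We make two contributions, both for the periodic steady state of a single inverter. The first is that voltage droop needs neither slowness nor any structure in the nonlinearity: for hyperbolic cycles, it is equivalent to stability (Theorem 1). For the cubic oscillator with a parallel RLC load, the relative droop slope moreover stays between $1/5$ and $2$ times its averaged value at every $\varepsilon$ (Theorem 4).

The second contribution is that frequency droop does depend on the nonlinearity. It holds at every $\varepsilon$ if the resistor characteristic $F_0$ is odd and $uF_0''(u)$ is positive and nondecreasing for $u>0$ (Theorem 2). In that class the frequency also rises with resistive load, an effect that first-order averaging misses. Convexity of $F_0$ on $u>0$ is not enough (Theorem 3).

Later design procedures for Van der Pol inverters [2], [3] also obtain their droop curves by averaging. Dispatchable VOC [4], [5] has explicit droop curves, but it replaces the circuit by a rotationally symmetric oscillator. In oscillator theory, the link between stability and load sensitivity is classical within the harmonic-balance approximation [6]. The closest exact result we know is Duff's theorem on rotated vector fields [7], by which a stable cycle shrinks as a conductance is added. That controls the peak voltage. It does not by itself control time averages, because the load also changes how long the orbit spends at each voltage.

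For the Van der Pol period, expansions for small and large damping [8], [9] and bounds between the two regimes [10] are available. Its monotonicity is familiar from computations, but we know of no earlier proof. Uniform results on the amplitude appear in [11], [12]; the amplitude is not monotone. Our proofs start from the standard adjoint sensitivity method (see, e.g., [13]). What is new is the determination of the signs of the resulting integrals.

Section II sets up the model. Sections III and IV treat voltage and frequency, Section V specializes to the cubic, and Section VI concludes.

## II. Notation and Preliminaries

### A. Inverter and Load Model

An inverter with terminal voltage $v$, output current $i$, and current gain $\kappa>0$ obeys
$$L\frac{di_L}{dt}=v,\qquad C\frac{dv}{dt}=-i_L-F_0(v)-\kappa i .$$
The oscillator of [1] has $F_0(v)=-\alpha v+kv^3$ with $\alpha,k>0$. Let the load be a parallel connection of a conductance $g\ge0$, a capacitance $c\ge0$, and an inverse inductance $b\ge0$. Set
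$$C_e=C+\kappa c,\qquad L_e^{-1}=L^{-1}+\kappa b,\qquad \varepsilon=\sqrt{L_e/C_e}.$$
Let $x=\varepsilon(i_L+\kappa i_b)$, where $i_b$ is the current in the load inductor. With dots denoting derivatives in $\tau=t/\sqrt{L_eC_e}$, we obtain the Liénard system
$$\dot x=v,\qquad \dot v=-x-F(v),\qquad F(v):=\varepsilon\big(F_0(v)+\kappa gv\big).\tag{1}$$

A *cycle* is a nonconstant periodic solution of (1). Write $T$ for its least period and $\langle\cdot\rangle$ for the mean over a period. The RMS voltage and the frequency are
$$V=\langle v^2\rangle^{1/2},\qquad \omega=\frac{2\pi}{T\sqrt{L_eC_e}}.\tag{2}$$
For the cubic, averaging predicts $V^2=2(\alpha-\kappa g)/(3k)$ and $T=2\pi$. Reactive power has no single definition for distorted waveforms, so we measure reactive load by $b$ and $c$.

### B. Periodic Orbits

Assume $F\in C^1$, and put $f=F'$ and $p(\tau)=f(v(\tau))$. Along a cycle,
$$\ddot v+p\dot v+v=0,\qquad \langle v\rangle=0.\tag{3}$$
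The nontrivial Floquet multiplier is $1/\Lambda$, where $\Lambda=\exp\int_0^Tp\,d\tau$. The cycle is hyperbolic if $\Lambda\ne1$, and is then stable exactly when $\Lambda>1$.

In the $(v,\dot v)$-plane, the flow crosses each half of the $v$-axis transversally, so a cycle meets each half once. Hence in each period $v$ rises from a minimum $-B<0$ to a maximum $A>0$ and falls back, and both extrema are nondegenerate.

For a $T$-periodic function $Y$ and $u\in(-B,A)$, let $Y_\uparrow(u)$ and $Y_\downarrow(u)$ be its values when $v$ passes the level $u$ upward and downward. For $Y,j\in C^1$, integration by parts gives
$$\int_0^T\dot Y\,j(v)\,d\tau=-\int_{-B}^{A}(Y_\uparrow-Y_\downarrow)\,j'(u)\,du.\tag{4}$$

We use Liénard's theorem in the following form [14], [12, Theorem 1.2]. If $F$ is odd, $f(0)<0$, $f$ has exactly one positive zero, and $F(u)\to\infty$ as $u\to\infty$, then (1) has exactly one cycle, and it attracts every nonconstant solution. By uniqueness, $x$ and $v$ are then *antiperiodic*: they change sign under a shift by $T/2$.

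### C. Sensitivity to an Additional Load

An additional load changes the second equation of (1) to
$$\dot v=-x-F(v)-\lambda\iota .\tag{5}$$
Here $\iota$ is a $C^1$ function of $x$, $v$, and possibly finitely many states obeying $\dot z_n=-\gamma_nz_n+v$ with $\gamma_n>0$. The factor $\kappa\varepsilon$ is absorbed in $\lambda$. A hyperbolic cycle continues to a $C^1$ family $v_\lambda$ with periods $T_\lambda$. All derivatives in $\lambda$ are taken at $\lambda=0$.

**Lemma 1 (Adjoint formula).** *For a hyperbolic cycle and $\Psi\in C^1$, there is a unique $T$-periodic $Y$ with*
$$\ddot Y-p\dot Y+Y=\Psi'(v),\qquad Yv+\dot Y\dot v=\Psi(v).\tag{6}$$
*With $\iota$ evaluated on the unperturbed periodic solution,*
$$\frac{d}{d\lambda}\int_0^{T_\lambda}\Psi(v_\lambda)\,d\tau=\int_0^T\dot Y\iota\,d\tau.\tag{7}$$

The proof is in the Appendix. We also need the function
$$E:=\dot v\exp\int_0^\tau p,\qquad\text{which satisfies}\qquad \dot E=-v\exp\int_0^\tau p,\quad E(\tau+T)=\Lambda E(\tau).\tag{8}$$

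## III. Correspondence between Stability and Voltage Droop

**Theorem 1 (Voltage droop is equivalent to stability).** *Let $F\in C^1$, and consider a hyperbolic cycle of (1) with voltage range $[-B,A]$. Add the load $\iota=j(v)$, where $j\in C^1$ is nondecreasing and nonconstant on $[-B,A]$. Let $\Phi\in C^1$ be convex and not affine on $[-B,A]$. Then*
$$\frac{d}{d\lambda}\langle\Phi(v_\lambda)\rangle$$
*is strictly negative if the cycle is stable, and strictly positive if it is unstable.*

The choice $\Phi(u)=u^2$ gives the RMS voltage. No symmetry is assumed, so $j$ may be a diode characteristic, and the system may have several cycles. The theorem applies again with $F+\lambda j$ in place of $F$. Hence the voltage falls along any branch of stable hyperbolic cycles, however large the load becomes.

*Proof.* Put $\Psi=\langle\Phi(v)\rangle-\Phi$, with the mean taken at $\lambda=0$, and let $Y$ solve (6). By (4) and (7),
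$$T\frac{d}{d\lambda}\langle\Phi(v_\lambda)\rangle=\int_{-B}^A(Y_\uparrow-Y_\downarrow)\,j'(u)\,du.\tag{9}$$
We show in three parts that $Y_\uparrow-Y_\downarrow$ has the sign of $1-\Lambda$.

*1) Two consequences of convexity:* The function $\Psi$ is concave and $\langle\Psi(v)\rangle=\langle v\rangle=0$. Jensen's inequality, strict because $\Psi$ is not affine on the range of $v$, gives $\Psi(0)>0$. Define
$$\beta_+=\Psi(A)/A,\qquad \beta_-=-\Psi(-B)/B .$$
By concavity,
$$\Psi(u)-\beta_+u>0\ \text{ on }[0,A),\qquad \Psi(u)-\beta_-u>0\ \text{ on }(-B,0].\tag{10}$$

We also have $\beta_+<\beta_-$. Otherwise the concave function $\Psi(u)-\beta_+u$ would be nonnegative at both ends of $[-B,A]$, and hence throughout. Since it is positive at $0$, its mean along the cycle could not be zero.

*2) A monotone function of time:* Let $\beta=\beta_+$ when $v>0$ and $\beta=\beta_-$ when $v<0$, and put
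$$\Theta=\frac{Y-\beta}{E}.$$
At an extremum of $v$, the function $E$ has a simple zero, and (6) gives $Y=\beta$. Thus $\Theta$ extends continuously across the extrema. Where $v\dot v\neq0$, equations (6), (8), and (10) give
$$\dot\Theta=\frac{\dot Y\dot v+(Y-\beta)v}{E^2}\exp\int_0^\tau p=\frac{\Psi(v)-\beta v}{E^2}\exp\int_0^\tau p>0 .$$
At a zero of $v$, in either direction of crossing, $\Theta$ jumps by $(\beta_--\beta_+)/|E|>0$. Therefore $\Theta$ is strictly increasing on the whole time axis.

*3) The sign of the kernel:* By (8), $\Theta(\tau+T)=\Theta(\tau)/\Lambda$. Monotonicity gives $\Theta(\tau)(1/\Lambda-1)>0$, so $\Theta$ has the sign of $1-\Lambda$ whenever $v\ne0$.

Now $Y-\beta=\Theta E$, and $E$ has the sign of $\dot v$. If $\Lambda>1$, then $Y_\uparrow(u)<\beta<Y_\downarrow(u)$ at every level $u\ne0$. If $\Lambda<1$, both inequalities reverse. The claim follows from (9). ∎

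## IV. Frequency Droop and Its Reversal

### A. Nonlinearities with Frequency Droop at Every Speed

Let $\chi:=\varepsilon T^{-1}\,\partial T/\partial\varepsilon$, with $F_0$ and $\kappa g$ held fixed.

**Theorem 2 (Exact frequency droop).** *Let $L,C,\kappa>0$ and $g,b,c\ge0$. Assume*

- *(A1) $F_0$ is odd and $C^2$;*
- *(A2) $uF_0''(u)$ is positive and nondecreasing for $u>0$;*
- *(A3) $F_0'(0)+\kappa g<0$.*

*Then (1) has a unique cycle, which is hyperbolic and stable, and the following hold.*

*(i) Resistive load raises the frequency: $\partial\omega/\partial g>0$.*

*(ii) We have $0<\chi<1$, and*
$$\frac{\partial\omega}{\partial b}=\frac{\kappa\omega L_e}{2}(1+\chi)>0,\qquad \frac{\partial\omega}{\partial c}=-\frac{\kappa\omega}{2C_e}(1-\chi)<0.\tag{11}$$

*(iii) If $\iota=y_\infty v+y_0x+\sum_ny_nz_n$ in (5), with nonnegative coefficients not all zero, then $d\omega/d\lambda>0$.*

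Assumptions (A1) and (A2) hold for every odd polynomial of degree at least three whose nonlinear coefficients are nonnegative. Assumption (A3) says that the load does not quench the oscillation. The currents in (iii) are the Foster forms of passive RL one-ports, so any such network, connected with sufficiently small gain, raises the frequency.

Averaging corresponds to $\chi=0$ in (11). It therefore understates the relative response to inductive load and overstates the relative response to capacitive load, by the same fraction.

*Proof.* The function $h(u):=uf(u)-F(u)$ has $h(0)=0$ and $h'(u)=uf'(u)$. By (A2),
$$h'\text{ is positive and nondecreasing},\qquad 0<h(u)\le uh'(u)\qquad(u>0).\tag{12}$$
Also, $f$ increases strictly from $f(0)<0$ to $+\infty$ on $[0,\infty)$. Let $u_0$ be its positive zero. Liénard's theorem gives a unique, antiperiodic cycle. Choose the time origin so that $v>0$ on $(0,T/2)$. The rest of the proof has six parts.

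*1) Shape of the cycle:* Let $W=\dot v^2-v\ddot v$. Differentiating (3) gives
$$\dot W+pW=vf'(v)\dot v^2\ge0 .$$
Since $W(0)>0$, the function $W\exp\int_0^\tau p$ is positive, nondecreasing, and nonconstant on $[0,T]$. Hence $W>0$, and periodicity of $W$ gives $\Lambda>1$. (For the cubic, $W>0$ is also shown in [12, Lemma 3.1].)

Let $w=|\dot v|$ and $\sigma=w_\uparrow+w_\downarrow$. With primes denoting $d/du$, equation (3) reads
$$w_\uparrow'=-f-u/w_\uparrow,\qquad w_\downarrow'=f-u/w_\downarrow.\tag{13}$$
Thus $(w_\uparrow^2-w_\downarrow^2)'=-2f\sigma$. The difference $w_\uparrow^2-w_\downarrow^2$ vanishes at $u=A$, and at $u=0$ by antiperiodicity. It increases before $u_0$ and decreases afterwards. Therefore
$$u_0<A,\qquad w_\uparrow>w_\downarrow\ \text{ on }(0,A),\qquad \int_0^Af\sigma\,du=0.\tag{14}$$

*2) Shape of the phase response:* Let $Z$ solve (6) with $\Psi=1$, and put $\psi=\dot Z$. Uniqueness makes $Z$ antiperiodic, and
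$$\dot\psi=p\psi-Z,\qquad Zv+\psi\dot v=1,\qquad \frac{dT}{d\lambda}=\int_0^T\psi\iota\,d\tau.\tag{15}$$
We have $\psi(0)=1/\dot v(0)>0$, so $\psi(T/2)<0$. At any zero of $\psi$ in $(0,T/2)$, (15) gives $\dot\psi=-1/v<0$. Hence $\psi$ has exactly one zero $\tau_*$ there, and passes from positive to negative.

By (1) and (15), the derivative of $Zx+\psi v$ is $\psi h(v)$. Let $D=Z_\uparrow-Z_\downarrow$, which is even in $u$. Integrating over a period and using (4), we get
$$\int_0^T\psi h(v)\,d\tau=0,\qquad \int_0^ADh'\,du=0.\tag{16}$$
This identity reflects the fact that rescaling the voltage does not change the period.

On $(0,A)$, (15) also gives
$$uD=-(\psi_\uparrow w_\uparrow+\psi_\downarrow w_\downarrow),\qquad D'=\frac{\psi_\uparrow}{w_\uparrow}+\frac{\psi_\downarrow}{w_\downarrow}.\tag{17}$$
Suppose $D(u)=0$. The values $\psi_\uparrow(u)$ and $\psi_\downarrow(u)$ cannot both vanish, so they have opposite signs. The upward passage comes first, so $\psi_\uparrow(u)>0>\psi_\downarrow(u)$. By (14) and (17),
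$$D'(u)=\psi_\uparrow w_\uparrow\big(w_\uparrow^{-2}-w_\downarrow^{-2}\big)<0 .$$
Thus $D$ has at most one zero in $(0,A)$. By (16) it has exactly one, say $u_*$, and
$$D>0\ \text{ on }(0,u_*),\qquad D<0\ \text{ on }(u_*,A).\tag{18}$$

The time $\tau_*$ lies between the two passages through $u_*$. Hence $\psi_\uparrow>0>\psi_\downarrow$ on all of $(0,u_*]$. On that interval, (13), (14), and (17) yield
$$\sigma^2\Big(\frac D\sigma\Big)'=-(\psi_\uparrow-\psi_\downarrow)\Big(\frac{w_\uparrow}{w_\downarrow}-\frac{w_\downarrow}{w_\uparrow}\Big)<0.\tag{19}$$

*3) Resistive load:* By (12), (16), and (18),
$$h'(u_*)\int_0^AD\,du=\int_0^AD\,\big(h'(u_*)-h'\big)\,du>0 .$$
The inequality is strict because $h'(0)=0$. Therefore
$$\int_0^T\psi v\,d\tau=-2\int_0^AD\,du<0.\tag{20}$$
With (15), this proves (i).

*4) The bound $\chi>0$:* Taking $\iota=F(v)$ in (15) gives
$$\chi T=\int_0^T\psi F(v)\,d\tau=-2\int_0^ADf\,du.\tag{21}$$

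Suppose first that $u_*\le u_0$. The ratio $f/h'$ is nonpositive and strictly increasing on $(0,u_0]$, and positive beyond $u_0$. With $\nu=f(u_*)/h'(u_*)$, the function $f-\nu h'$ therefore has the sign opposite to $D$. By (16), $\int_0^ADf=\int_0^AD(f-\nu h')<0$.

Suppose instead that $u_*>u_0$, and put $\nu=D(u_0)/\sigma(u_0)>0$. By (18) and (19), $D-\nu\sigma$ is positive on $(0,u_0)$ and negative on $(u_0,A)$. By (14), $\int_0^ADf=\int_0^A(D-\nu\sigma)f<0$. In both cases $\chi>0$.

*5) The bound $\chi<1$:* Integration by parts and (15) give $-\int\psi x=\int Zv=T-\int\psi\dot v$. Substituting $F(v)=-x-\dot v$ in (21), we find
$$\int_0^T\psi\dot v\,d\tau=\frac T2(1-\chi),\qquad \int_0^T\psi x\,d\tau=-\frac T2(1+\chi).\tag{22}$$
On $(0,T/2)$, (12) implies
$$\frac{d}{d\tau}\frac{\dot v}{h(v)}=\frac{h\ddot v-h'\dot v^2}{h^2}\le-\frac{W}{vh}<0 .$$
Choose $\nu$ so that $\dot v-\nu h(v)$ vanishes at $\tau_*$. This function then has the sign of $\psi$ on $(0,T/2)$, and by antiperiodicity on the whole period. By (16), $\int\psi\dot v=\int\psi(\dot v-\nu h(v))>0$, so $\chi<1$. Differentiating (2), with $\varepsilon=\sqrt{L_e/C_e}$, gives (11).

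*6) RL networks:* By (20), (22), and linearity, it remains to show $\int_0^T\psi z<0$, where $z$ is the periodic solution of $\dot z+\gamma z=v$ and $\gamma>0$. This solution is antiperiodic, and
$$-(1+e^{\gamma T/2})z(0)=\int_0^{T/2}e^{\gamma\tau}v\,d\tau>0,$$
so $z(0)<0$.

Since $W>0$, the ratio $\dot v/v$ decreases strictly from $+\infty$ to $-\infty$ on $(0,T/2)$. Every nontrivial combination of $v$ and $\dot v$ thus has exactly two zeros per period. Writing $\partial=d/d\tau$, we have for every real $\nu$
$$(\partial+\gamma)(z-\nu v)=(1-\nu\gamma)v-\nu\dot v,\qquad \partial(\partial+\gamma)(z-\nu x)=(1-\nu)\dot v-\nu\gamma v .$$
By Rolle's theorem, neither $\partial$ nor $\partial+\gamma$ reduces the number of zeros per period. So $z-\nu v$ and $z-\nu x$ have at most two. If either vanishes at $\tau_*$, antiperiodicity forces it to change sign exactly where $\psi$ does, and its product with $\psi$ has one sign.

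If $z(\tau_*)\ge0$, take $\nu=z(\tau_*)/v(\tau_*)\ge0$. The product $\psi(z-\nu v)$ is negative at $\tau=0$. Hence $\int\psi z<\nu\int\psi v\le0$.

If $z(\tau_*)<0$, then $z$ has a zero $\tau_0\in(\tau_*,T/2)$ and is negative on $(\tau_0-T/2,\tau_0)$. Integrating $\dot x=\dot z+\gamma z$ over that interval gives $2x(\tau_0)<0$. Since $x$ increases on $(0,T/2)$, also $x(\tau_*)<0$. Take $\nu=z(\tau_*)/x(\tau_*)>0$. The product $\psi(z-\nu x)$ is negative at $\tau_0$. Hence $\int\psi z<\nu\int\psi x<0$. ∎

### B. Reversal for a Saturating Nonlinearity

**Theorem 3 (Reversed frequency droop).** *Let $L=C=\kappa=1$, $b=0$, and*
$$F_0(v)=\sqrt3\,v-\tanh(v/\delta).$$
*For all sufficiently small $\delta>0$, each of the loads $(g,c)=(0,0)$, $(0,\tfrac12)$, $(\tfrac15,0)$ yields a unique, attracting cycle. The frequencies $\omega(g,c)$ satisfy*
$$\omega(0,\tfrac12)>\omega(0,0)>\omega(\tfrac15,0).$$

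Here a capacitor raises the frequency and a resistor lowers it. The characteristic is odd and strictly convex for $v>0$, so the monotonicity requirement in (A2) cannot simply be dropped.

*Proof.* Existence, uniqueness, and attraction follow from Liénard's theorem. Put $G=\sqrt3+g$. All three loads satisfy $G^2<4C_e$. We claim that
$$\omega\to\omega_*:=\sqrt{\frac1{C_e}-\frac{G^2}{4C_e^2}}\qquad\text{as }\delta\searrow0 .$$
For the three loads in the order listed, $\omega_*$ equals $1/2$, $1/\sqrt3$, and a number below $1/2$. The claim therefore proves the theorem.

In the original time, $di_L/dt=v$ and $C_e\,dv/dt=-i_L-Gv+\tanh(v/\delta)$. Take $\delta_n\to0$ and initial states $(i_L,v)=(-\xi_n,0)$ with $\xi_n\to\xi>1$. Since $|\tanh|\le1$, the solutions are uniformly Lipschitz on bounded intervals, and $dv/dt$ has a uniform positive lower bound on a fixed initial interval.

Every subsequential limit thus solves the linear system with $\tanh$ replaced by $1$ until $v$ next vanishes. That happens at time $\pi/\omega_*$, when
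$$i_L=1+q(1+\xi),\qquad q=\exp\Big(-\frac{\pi G}{2C_e\omega_*}\Big)\in(0,1).$$
Since this value exceeds $1$, $dv/dt$ has a uniform negative upper bound near that time. It follows that the first return to $v=0$ is transversal. Its time and current converge to $\pi/\omega_*$ and $1+q(1+\xi)$, locally uniformly in $\xi>1$.

The limiting map is a contraction with fixed point $(1+q)/(1-q)>1$. By the intermediate value theorem, for small $\delta$ some nearby $\xi$ has $(-\xi,0)$ returning at $(\xi,0)$. By oddness this trajectory is the cycle, and its period tends to $2\pi/\omega_*$. ∎

## V. Implications for the Van der Pol Oscillator

### A. Period and Harmonic Distortion

**Corollary 1 (Monotonicity of the period).** *The period of the limit cycle of $\ddot v+\mu(v^2-1)\dot v+v=0$ satisfies*
$$0<T'(\mu)<T(\mu)/\mu\qquad\text{for every }\mu>0 .$$

*Proof.* Apply Theorem 2(ii) with $F_0(v)=v^3/3-v$, $g=0$, and $\varepsilon=\mu$. ∎

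Neither bound on $\chi=\mu T'/T$ can be replaced by a better constant, since $T\to2\pi$ as $\mu\to0$ and $T/\mu\to3-2\ln2$ as $\mu\to\infty$ [8].

Multiplying (3) by $v$ and integrating gives $\langle\dot v^2\rangle=\langle v^2\rangle$. In terms of the harmonic amplitudes $V_n$, this is Groszkowski's identity [15],
$$\Big(\frac T{2\pi}\Big)^2=\frac{\sum n^2V_n^2}{\sum V_n^2}.$$
Under (A1)–(A3), this measure of distortion therefore increases strictly with $\varepsilon$ and decreases strictly with $g$. Among linear resistive loads, the open circuit is the worst case at every speed.

### B. Voltage–Power Characteristic

**Theorem 4 (Uniform bounds on the droop slope).** *Let $F_0(v)=-\alpha v+kv^3$ with $\alpha,k>0$, and let $0\le\kappa g<\alpha$. For every $\varepsilon>0$,*
$$\frac15\cdot\frac{\kappa}{\alpha-\kappa g}<-\frac{\partial\ln V^2}{\partial g}<2\cdot\frac{\kappa}{\alpha-\kappa g}.\tag{23}$$
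*Consequently, for $0\le\kappa g\le\alpha/3$, the RMS voltage is a strictly decreasing function of the active power $P=gV^2$.*

The averaged value of the slope is $\kappa/(\alpha-\kappa g)$. In the averaged model, the range $\kappa g\le\alpha/3$ reaches $8/9$ of the maximum deliverable power.

*Proof.* Put $a=\alpha-\kappa g$ and $\mu=\varepsilon a$. Measuring the voltage in units of $\sqrt{a/(3k)}$ turns $F$ into $\mu(v^3/3-v)$. We work with this normalized system and set $S(\mu)=\int_0^Tv^2d\tau$. Then
$$V^2=\frac a{3k}\,\frac{S(\mu)}{T(\mu)},\qquad \rho:=\frac{\partial\ln V^2}{\partial\ln a}=1+\frac{\mu S'}S-\chi .$$
Inequality (23) says that $1/5<\rho<2$.

*1) Lower bound:* The load $j=\mu v$ replaces $a$ by $(1-\lambda)a$, so it changes $\ln V^2$ at rate $-\rho$. The load $j=\mu v^3/3$ replaces $k$ by $(1+\lambda)k$, so its rate is $-1$. Applying (9) to both, with $\Phi(u)=u^2$, gives
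$$\rho=\frac{\int_{-A}^A(Y_\downarrow-Y_\uparrow)\,du}{\int_{-A}^A(Y_\downarrow-Y_\uparrow)\,u^2\,du}>\frac1{A^2},$$
because the kernel is positive by the proof of Theorem 1. Yang and Zeng [11] proved that the normalized Van der Pol amplitude satisfies $A<\sqrt5$ for all $\mu>0$. Hence $\rho>1/5$.

*2) Upper bound:* Since $\Lambda>1$, the function
$$\eta(\tau)=\int_\tau^\infty\exp\Big(-\int_\tau^sp\Big)ds$$
is finite, positive, and periodic, with $\dot\eta=p\eta-1$. Direct substitution shows that $Y=v+\eta\dot v$ has $\dot Y=-\eta v$ and solves (6) for $\Psi(u)=u^2$. Taking $\iota=F(v)=-x-\dot v$ in (7), we get
$$\mu S'=\int_0^T(Yv-\dot Y\dot v)\,d\tau=S+2\int_0^T\eta v\dot v\,d\tau=S-\int_0^T\dot\eta v^2\,d\tau .$$
Now $\mu v^2=\mu+p=\mu+(\dot\eta+1)/\eta$, so $\mu\int\dot\eta v^2=\int\dot\eta^2/\eta\ge0$. Hence $\mu S'\le S$, and $\chi>0$ gives $\rho<2$.

Finally, $\partial P/\partial g=V^2(1-\rho\kappa g/a)$ is positive when $\kappa g\le\alpha/3$, while $\partial V/\partial g<0$. ∎

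## VI. Concluding Remarks

For a single inverter in periodic steady state, the two droop laws of [1] have different origins. Voltage droop holds for every stable hyperbolic Liénard cycle. Frequency droop depends on the nonlinearity: it holds at every speed under (A1)–(A3), and it can reverse under saturation. A Van der Pol controller can therefore be made fast without reversing either law.

The results also describe the synchronized solution of the resistive networks in [1] when there are no current sources and the products $\kappa_jg_j$ agree, since that solution obeys (1). We have not addressed its stability in the network, unequal loading, or transients. We also leave open whether $S(\mu)/T(\mu)$ is increasing, which would make the averaged voltage a lower bound for the true one at every speed.

## Appendix: Proof of Lemma 1

By (3), the quantity $Yv+\dot Y\dot v-\Psi(v)$ is constant along every solution of the differential equation in (6). Since $(v,\dot v)\ne(0,0)$, the solutions for which it vanishes form an affine line. The direction of this line is $E$, because (8) gives $\ddot E-p\dot E+E=0$ and $Ev+\dot E\dot v=0$. The time shift by $T$ maps the line affinely to itself with slope $\Lambda\ne1$. It therefore has exactly one fixed point, which is the required $Y$.

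Let $\zeta=\partial x_\lambda/\partial\lambda$. Then $\dot\zeta=\partial v_\lambda/\partial\lambda$ and $\ddot\zeta+p\dot\zeta+\zeta=-\iota$. Differentiating the periodicity conditions gives
$$\zeta(T)-\zeta(0)=-v(0)\frac{dT}{d\lambda},\qquad \dot\zeta(T)-\dot\zeta(0)=-\dot v(0)\frac{dT}{d\lambda}.$$
By (6),
$$\frac d{d\tau}(Y\zeta+\dot Y\dot\zeta)=\Psi'(v)\dot\zeta-\dot Y\iota .$$
Integrating over $[0,T]$ and using the second equation of (6), we obtain
$$\Psi(v(0))\frac{dT}{d\lambda}+\int_0^T\Psi'(v)\dot\zeta\,d\tau=\int_0^T\dot Y\iota\,d\tau .$$
The left side is the derivative in (7). ∎

## References

[1] M. Sinha, F. Dörfler, B. B. Johnson, and S. V. Dhople, "Uncovering droop control laws embedded within the nonlinear dynamics of Van der Pol oscillators," arXiv:1411.6973, 2014.

[2] B. B. Johnson, M. Sinha, N. G. Ainsworth, F. Dörfler, and S. V. Dhople, "Synthesizing virtual oscillators to control islanded inverters," *IEEE Trans. Power Electron.*, vol. 31, 2016.

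[3] M. Ali, H. I. Nurdin, and J. E. Fletcher, "Synthesizing averaged virtual oscillator dynamics to control inverters with an output LCL filter," arXiv:2008.12499, 2020.

[4] M. Colombino, D. Groß, J.-S. Brouillon, and F. Dörfler, "Global phase and magnitude synchronization of coupled oscillators with application to the control of grid-forming power inverters," arXiv:1710.00694, 2017.

[5] G.-S. Seo, M. Colombino, I. Subotić, B. Johnson, D. Groß, and F. Dörfler, "Dispatchable virtual oscillator control for decentralized inverter-dominated power systems: Analysis and experiments," arXiv:1811.08842, 2018.

[6] K. Kurokawa, "Some basic characteristics of broadband negative resistance oscillator circuits," *Bell Syst. Tech. J.*, vol. 48, 1969.

[7] G. F. D. Duff, "Limit-cycles and rotated vector fields," *Ann. of Math.*, vol. 57, 1953.

[8] A. A. Dorodnitsyn, "Asymptotic solution of van der Pol's equation," *Prikl. Mat. Mekh.*, vol. 11, 1947.

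[9] P. Amore, J. P. Boyd, and F. M. Fernández, "High order analysis of the limit cycle of the van der Pol oscillator," *J. Math. Phys.*, vol. 59, 2018.

[10] R. A. Smith, "Period bound for autonomous Liénard oscillations," *Quart. Appl. Math.*, vol. 27, 1970.

[11] L. Yang and X. Zeng, "An upper bound for the amplitude of limit cycles in Liénard systems with symmetry," *J. Differential Equations*, vol. 258, 2015.

[12] C. Liu and Z. Zhuang, "A strict amplitude lower bound for the van der Pol equation and extensions to symmetric Liénard systems," arXiv:2609.27305, 2026.

[13] P. Sacré and R. Sepulchre, "Sensitivity analysis of oscillator models in the space of phase-response curves: Oscillators as open systems," *IEEE Control Syst. Mag.*, vol. 34, 2014.

[14] L. Perko, *Differential Equations and Dynamical Systems*, 3rd ed. Springer, 2001.

[15] J. Groszkowski, "The interdependence of frequency variation and harmonic content, and the problem of constant-frequency oscillators," *Proc. IRE*, vol. 21, 1933.
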